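# Leadership in Congestion Games with Monotonic Costs: A Dichotomy for Action Patterns and an Approximation Scheme for Few User Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of optimistic Stackelberg equilibria in congestion games with monotonic costs, where the leader may commit to a mixed strategy and has her own cost functions. Marchesi, Castiglioni, and Gatti proved that the problem is inapproximable in symmetric games, using action sets that encode a formula. We strengthen their theorem to a dichotomy. Fix any family of actions, none containing another, and consider the symmetric games obtained by replacing its resources with parallel copies. If the family is a product of singleton families, the problem is solvable in polynomial time. For *every* other family, it is NP-hard and not in Poly-APX unless P = NP. This includes the paths and the spanning trees of multigraphs with three vertices. For singleton games, we lower from four to two the number of follower classes known to cause NP-hardness, and we give a fully polynomial-time approximation scheme for every fixed number of classes. Finally, with one class of singleton followers, we show that the problem is polynomial when the leader's actions have bounded size, and inapproximable in general.

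## 1 Introduction

In a Stackelberg game, a *leader* announces a possibly mixed strategy and the *followers* react to it [Conitzer and Sandholm, 2006; von Stengel and Zamir, 2010]. We consider *congestion games* (CGs), where an action is a set of resources whose costs depend on their number of users. The followers react with a pure *Nash equilibrium* (NE). An *optimistic Stackelberg equilibrium* (OSE) consists of a commitment and an NE that together minimize the leader's cost.

With monotonic costs, an OSE is easy to find if all the players have the same singleton actions [Marchesi et al., 2018; Castiglioni et al., 2019]. The main theorem of Marchesi et al. [2019] states that, once actions of two resources are allowed, the symmetric problem is NP-hard and not in Poly-APX unless P = NP. The same authors prove NP-hardness for singleton games with four *classes* of followers, where a class is a group sharing an action set.

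These results leave the boundary of tractability undetermined. The first reduction writes a 3SAT formula into the action set, so it does not cover structured actions, such as those of games on graphs, which its authors propose as future work. The second covers neither fewer classes nor approximation. They also leave open the mixed-strategy problem in which only the leader has non-singleton actions.

### Original Contributions

All our results concern monotonic costs and mixed commitments, with leader's costs that may differ from the followers'.

First, we classify symmetric games by their *pattern*, a fixed family of actions, none containing another, whose resources may be replicated. Products of singleton families are tractable, and every other pattern is, on its own, NP-hard and not in Poly-APX unless P = NP (Theorem 1).

Second, we settle the case of one class of singleton followers facing a leader with arbitrary actions. It is polynomial when her actions have bounded size, and not in Poly-APX in general, unless P = NP (Theorem 2).

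Third, in singleton games, we prove that two classes suffice for NP-hardness (Theorem 3), whereas one class is easy. We complement this with a *fully polynomial-time approximation scheme* (FPTAS) for any fixed number of classes (Theorem 4).

Appendix A contains the proofs.

## 2 Related works

The closest works are those of Marchesi et al. [2019] and Castiglioni et al. [2019]. The latter shows that singleton games are not in Poly-APX, unless P = NP, if either the followers' action sets are unrestricted or the costs are non-monotonic. Hence our FPTAS needs both of its assumptions. From the four-class reduction of Marchesi et al. [2019] we borrow the idea of using the followers' incentives to pin the leader's probabilities to the numbers of a partition instance.

Ackermann et al. [2008] show that matroids are exactly the action structures that guarantee fast convergence of best responses. They locate a small bad configuration inside every non-matroid family. We follow the same plan, but here all matroids other than products are hard too. Sperber [2010] proves hardness of finding NEs with extreme total latency in series-parallel networks, without a leader and on networks of unbounded size.

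Our algorithms describe NEs by cost thresholds, as in Ieong et al. [2005]. They also use chains of improving moves in the style of Milchtaich [1996] and the rounding technique of Ibarra and Kim [1975].

Later works on Stackelberg CGs adopt other models, such as many leaders facing an adversary [Harks et al., 2022] or a leader who tunes the cost functions [Masiha et al., 2026]. We know of no later improvement of the results above in the present model.

## 3 Preliminaries

A *Stackelberg congestion game* (SCG) has $n$ players, namely a leader $\ell$ and $n-1$ followers, and a set $R$ of $r$ resources. Each player $p$ has an explicitly listed set $A_p$ of actions, which are non-empty subsets of $R$. When $x$ players use resource $i$, it costs $c_{i,\ell}(x)$ to the leader and $c_{i,f}(x)$ to a follower. Costs are rationals, listed in binary for $1\le x\le n$. They vanish at $0$ and are constant for $x\ge n$. **Throughout the paper, costs are monotonic**, i.e., non-decreasing in $x$, and hence non-negative.

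Let $\sigma$ be a distribution over $A_\ell$, and let $\sigma(i)$ be the probability that the leader uses $i$. If $x$ followers use $i$, each of them pays for it
$$c_i^\sigma(x)=(1-\sigma(i))\,c_{i,f}(x)+\sigma(i)\,c_{i,f}(x+1).$$
This is non-decreasing in $x$ and in $\sigma(i)$, and
$$c_{i,f}(x)\le c_i^\sigma(x)\le c_{i,f}(x+1).\tag{1}$$

In a followers' action profile $a$, the *load* $\nu_i$ is the number of followers using $i$, and the *entry cost* of $i$ is $c_i^\sigma(\nu_i+1)$. A follower pays the sum of the costs of her resources, and the leader pays $\sum_i\sigma(i)c_{i,\ell}(\nu_i+1)$. An *improving move* is a change of action that strictly lowers the mover's cost. The profile $a$ is an NE for $\sigma$ if no follower has one.

An OSE minimizes the leader's cost over all pairs $(\sigma,a)$ in which $a$ is an NE for $\sigma$. We write OPT for this minimum. Approximation algorithms must also return such a pair, with an exact NE.

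An SCG is *symmetric* if all the players, including the leader, have the same actions. It is a *singleton* game (SSCG) if all actions have size one, in which case we identify them with resources. In a *$\mathcal T$-class* game, with $\mathcal T=\{1,\dots,T\}$, class $t$ consists of $n_t\ge1$ followers with action set $A_t$, and $A_\ell$ is arbitrary.

We use four known results.

- **(F1)** In symmetric SSCGs with monotonic costs, an OSE is computable in polynomial time [Marchesi et al., 2018].
- **(F2)** In a singleton CG with at most $n$ players and $r$ resources, every sequence of improving moves has length $O(n^2r)$ [Ieong et al., 2005].
- **(F3)** With one class of singleton followers and arbitrary leader's actions, an optimal *pure* commitment and its best NE are computable in polynomial time [Marchesi et al., 2019, Observation 2].
- **(F4)** A non-empty family of sets of equal size is the family of bases of a matroid if and only if every edge of the convex hull of its incidence vectors is parallel to a difference of two unit vectors [Gelfand et al., 1987].

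## 4 Complexity Results on SCG

We begin by defining the structure of an action set.

**Definition 1.** A *pattern* is a non-empty finite family $\mathcal P$ of non-empty finite sets, none containing another. Let $E$ be their union. A *$\mathcal P$-game* is a symmetric SCG whose resources are partitioned into non-empty groups $R_e$, $e\in E$. Its actions are all the sets obtained by choosing some $X\in\mathcal P$, the *type* of the action, and one resource from $R_e$ for each $e\in X$.

The pattern is a *product* if $E$ can be partitioned into blocks so that $\mathcal P$ consists of all the sets with exactly one element in each block.

For example, $\{\{1,2\},\{1,3\}\}$ is a product, while $\{\{1\},\{2,3\}\}$ and $\{\{1,2\},\{1,3\},\{2,3\}\}$ are not.

**Theorem 1.** *Fix a pattern $\mathcal P$, and consider $\mathcal P$-games with monotonic costs.*

1. *If $\mathcal P$ is a product, an OSE can be computed in polynomial time.*
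2. *Otherwise, computing an OSE is NP-hard, and it is not in Poly-APX unless P = NP.*

Part 1 follows easily from (F1). Part 2, applied to either non-product example above, already implies Theorems 1 and 2 of Marchesi et al. [2019].

The proof of part 2 has two steps. Call $\mathcal Q\subseteq\mathcal P$ *exposed* if, for some non-negative rational weights on $E$, it is exactly the set of minimum-weight members of $\mathcal P$.

**Lemma 1.** *A pattern that is not a product has an exposed subfamily of one of the following forms:*

- *a triangle $\{C\cup\{\alpha,\beta\},\,C\cup\{\alpha,\gamma\},\,C\cup\{\beta,\gamma\}\}$, with distinct $\alpha,\beta,\gamma\notin C$;*
- *a pair $\{X,Y\}$ with $|Y\setminus X|\ge2$.*

Adding the weights to the followers' costs confines them to the exposed types. We cannot confine the leader in this way, since a constant added to her cost would destroy a multiplicative gap. The reduction therefore has to control her other actions separately. It starts from the following NP-complete problem [Garey and Johnson, 1979, SP12].

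**Definition 2** (EQUIPARTITION). Given positive integers $s_1,\dots,s_{2K}$ with sum $2B$, where $K\ge2$, do some $K$ of them sum to $B$?

**Lemma 2.** *Fix a pattern $\mathcal P$ that is not a product. From an EQUIPARTITION instance and a rational $\epsilon\in(0,1/4]$, one can build in polynomial time a $\mathcal P$-game with monotonic costs in which $\mathrm{OPT}\le\epsilon$ if the answer is yes, and $\mathrm{OPT}\ge1$ otherwise.*

For games on graphs, Theorem 1 takes the following form.

**Corollary 1.** *Fix a connected simple graph $H$ with distinct vertices $s,t$. Consider symmetric SCGs with monotonic costs on the multigraphs obtained by replacing each edge of $H$ with parallel edges. Let the actions be all the spanning trees (respectively, all the simple $s$–$t$ paths). If $H$ has only one spanning tree (respectively, one $s$–$t$ path), an OSE is computable in polynomial time. Otherwise, the problem is NP-hard and not in Poly-APX unless P = NP.*

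In particular, both problems are hard when $H$ is a triangle.

We close the section with the case in which only the leader has non-singleton actions.

**Theorem 2.** *Consider SCGs with monotonic costs and one class of followers, whose actions are singletons.*

1. *For every fixed $k$, an OSE can be computed in polynomial time if the leader's actions have at most $k$ resources.*
2. *Without such a bound, computing an OSE is NP-hard, and it is not in Poly-APX unless P = NP.*

## 5 Complexity Results on $\mathcal T$-class SSCG

By Theorem 2 with $k=1$, SSCGs with one class and monotonic costs are easy for any $A_\ell$. Denying a single resource to some of the followers makes them hard.

**Theorem 3.** *Computing an OSE in $\mathcal T$-class SSCGs with monotonic costs is NP-hard for $T=2$, even if $A_\ell=A_1=R$ and $A_2$ omits only one resource.*

In contrast with Theorem 1, this hardness does not extend to approximation. We need two lemmas to show it.

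A *partial commitment* is a vector $\sigma\in[0,1]^R$ that vanishes outside $A_\ell$ and has sum at most one. Followers' costs and NEs are defined for it as before. The first lemma moves all the unused probability to a chosen resource, without increasing the load of any resource that the leader then uses.

**Lemma 3.** *In an SSCG with monotonic costs, suppose we are given a partial commitment $\sigma$, an NE for it with loads $\nu$, and a resource $y\in A_\ell$. In polynomial time, one can compute a leader's strategy $\sigma'$ and an NE for it, with loads $\nu'$, such that $\sigma'(i)\in\{0,\sigma(i)\}$ for all $i\ne y$, and $\nu'_i\le\nu_i$ whenever $\sigma'(i)>0$.*

Call $\lambda\in\mathbb R^T$ a *threshold vector* for $(\sigma,a)$ if, for every class $t$, its followers pay at most $\lambda_t$ and all the entry costs in $A_t$ are at least $\lambda_t$. If such a vector exists, then $a$ is an NE. Conversely, by monotonicity, the largest costs paid by the classes in an NE form a threshold vector. Although commitments form a continuum, few threshold vectors are needed.

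**Lemma 4.** *Fix $T$. Given a $\mathcal T$-class SSCG with monotonic costs, one can compute in polynomial time a set $\Lambda\subseteq\mathbb Q^T$ with the following property. For every leader's strategy $\sigma^*$ and NE $a$ for it, there is a partial commitment $\sigma\le\sigma^*$ such that $(\sigma,a)$ has a threshold vector in $\Lambda$.*

Together, the two lemmas reduce the problem to polynomially many knapsack problems.

**Theorem 4.** *Fix $T$. Given a $\mathcal T$-class SSCG with monotonic costs and a rational $\epsilon>0$, one can compute a leader's strategy and an exact NE for it with leader's cost at most $(1+\epsilon)\mathrm{OPT}$, in time polynomial in the input size and $1/\epsilon$.*

## 6 Discussion and Future Works

Under monotonic costs and mixed commitments, and unless P = NP, a pattern is tractable exactly when its games split into independent singleton games. Among singleton games, exact tractability ends at one class, while an FPTAS exists for every fixed number of classes.

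The reduction behind Theorem 1 uses large numbers, mixed commitments, and leader's costs that differ from the followers'. That of Marchesi et al. [2019] needs none of these for NP-hardness, at the price of unstructured actions. We do not classify patterns when these features are excluded. Families in which one action contains another, and pessimistic tie-breaking, are also left for future work.

## A Omitted Proofs

Formulas for cost functions refer to congestions $1\le x\le n$.

### Proof of Lemma 1

Let $\chi_X$ be the incidence vector of $X$, and consider the pointed polyhedron
$$D=\operatorname{conv}\{\chi_X:X\in\mathcal P\}+\mathbb R^E_{\ge0}.$$
Every vertex of $D$ is some $\chi_X$. Conversely, put weight $1$ on $X$ and $|E|+1$ elsewhere. Every other member of $\mathcal P$ has an element outside $X$, so $\chi_X$ is the unique minimizer over $D$, and hence a vertex.

A bounded edge of $D$ is the set of minimizers of a rational weight vector. This vector is non-negative, since its minimum over $D$ is finite. Thus the endpoints $X,Y$ of the edge form an exposed subfamily. If $|Y\setminus X|\ge2$ for some such edge, in either order, we are done.

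Otherwise, $|X\setminus Y|=|Y\setminus X|=1$ on every bounded edge. The vertices and bounded edges of a pointed polyhedron form a connected graph, so all the members of $\mathcal P$ have the same size. Their convex hull is then the face of $D$ minimizing the sum of the coordinates, and its edges are bounded edges of $D$. By (F4), $\mathcal P$ is the family of bases of a matroid. This matroid has no loops, because $E=\bigcup\mathcal P$.

If all circuits had size two, the bases would be the transversals of the parallel classes, and $\mathcal P$ would be a product. So some circuit $O$ contains three distinct elements $\alpha,\beta,\gamma$. Extend $O\setminus\{\gamma\}$ to a base $C\cup\{\alpha,\beta\}$, with $\alpha,\beta,\gamma\notin C$. Since $O$ is the fundamental circuit of $\gamma$, the sets $C\cup\{\alpha,\gamma\}$ and $C\cup\{\beta,\gamma\}$ are bases too.

Put weight $0$ on $C$, weight $1$ on $\alpha,\beta,\gamma$, and weight $2$ elsewhere. Every base has $|C|+2$ elements, so these three bases are exactly the minimizers. ∎

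### The gadget

The proofs of Lemma 2 and Theorem 3 share a construction. Given an EQUIPARTITION instance and a rational $\delta\in(0,1]$, let
$$u=\frac{\delta}{(K+1)B},\qquad q_i=u(B+s_i),\qquad \theta=\frac{u}{K+2},\qquad h=3K+1.$$
Since $s_i\le2B-1$ and $K\ge2$, we have $0<q_i\le\delta-u$. We write $s(S)$ and $q(S)$ for sums over a set $S$ of indices.

There are $K+h=4K+1$ followers. The *gadget* $G$ consists of the *items* $g_1,\dots,g_{2K}$ and a resource $z$, with
$$c_{g_i,f}(x)=x-q_i,\qquad c_{z,f}(x)=2.$$
Thus $x$ followers on $g_i$ pay $x+\sigma(g_i)-q_i$ each. Let $\sigma(G)=\sum_{j\in G}\sigma(j)$. An item is *light* if its load is at most one.

A solution $S$ of the instance has $q(S)=\delta$ and defines the following *canonical state*.

- The leader uses $g_i$ with probability $q_i$ for $i\in S$, and no other resource of $G$.
- Each $g_i$ with $i\in S$ holds one follower, called *lone*.
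- Every other item holds two followers, and $z$ holds $K+1$.

In this state, the $K$ lone followers pay $1$ in $G$, the other $h$ pay at most $2$, and all entry costs in $G$ are at least $2$. So nobody gains by changing resource within $G$.

**Lemma 5.** *Suppose that each follower uses exactly one resource of $G$ and cannot gain by exchanging it for another resource of $G$.*

1. *Some follower uses $z$, and $\sigma(g_i)\ge q_i$ for every light item $g_i$.*
2. *Suppose also that $\sigma(G)\le\delta+\theta$, that at least $K$ followers pay at most $1+\theta$ in $G$, and that the instance has answer no. Then the sum of $\sigma(g_i)$ over the light items is at most $\delta-2\theta$.*

*Proof.* An item with three or more followers costs more than $2$, the cost of $z$. Hence the items hold at most $4K$ followers, and $z$ is used. Every item then has entry cost at least $2$. For a light item, this gives $2+\sigma(g_i)-q_i\ge2$, proving part 1.

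For part 2, let $S$ index the light items. By part 1, $q(S)\le\delta+\theta<\delta+u$. Both $q(S)$ and $\delta$ are integer multiples of $u$, so $q(S)\le\delta$, that is,
$$|S|B+s(S)\le(K+1)B.$$
In particular, $|S|\le K$.

An item that is not light costs at least $2-q_i\ge1+u>1+\theta$, and $z$ costs $2$. So the followers paying at most $1+\theta$ are alone on light items. It follows that $|S|=K$ and that $\sigma(g_i)\le q_i+\theta$ for all $i\in S$.

Since the answer is no, $s(S)\le B-1$, and so $q(S)\le\delta-u$. Therefore $\sum_{i\in S}\sigma(g_i)\le\delta-u+K\theta=\delta-2\theta$. ∎

### Proof of Lemma 2

Let $\mathcal Q$ be the subfamily given by Lemma 1, exposed by weights $w$ with minimum $w^*$. Scale $w$ so that all the members of $\mathcal P\setminus\mathcal Q$ weigh at least $w^*+5$. These data depend only on $\mathcal P$. We distinguish three cases, which share the following conventions.

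*Resources.* We select three elements $\alpha,\beta,\gamma$ and set $R_\beta=G$. Unless stated otherwise, any other group $R_e$ is a single resource, also called $e$. There are $4K+1$ followers.

*Followers' costs.* A resource in $R_e$ costs $w_e$ plus a non-negative *net cost*. Net costs in $G$ are those of the gadget, and unspecified net costs are zero. In each case, some action with type in $\mathcal Q$ has constant net cost at most $4$. Hence no type outside $\mathcal Q$ is ever a best response. We may therefore restrict the followers and their deviations to $\mathcal Q$, and compare net costs only.

*Leader's costs.* Let $L=1/\theta>1$. In each case we choose a set $U\subseteq E$ containing $\alpha$ and $\beta$, and a number $\kappa\in\{0,1\}$. The leader pays:

- $L$ for every resource in a group $R_e$ with $e\notin U$;
- $\kappa$ for a light item (congestion at most $2$, counting her), and $L$ for any other item and for $z$;
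- a cost for $\alpha$ that is specified in each case;
- $0$ for all the remaining resources.

All the costs are monotonic, and the games can be built in polynomial time because $\mathcal P$ is fixed. In each *If* part, $S$ is a solution of the instance. In each *Only if* part, we suppose that the answer is no and that the leader pays less than $1$ for some $\sigma$ and NE, and we derive a contradiction.

#### Case 1: $\mathcal Q$ is a triangle

*Mapping.* Write its types as $\alpha\beta$, $\alpha\gamma$, and $\beta\gamma$, omitting $C$. Let $\delta=1$, $\kappa=0$, and $U=C\cup\{\alpha,\beta\}$. The net cost of $\alpha$ is $1$. That of $\gamma$ is $1$ for $x\le K$ and $3$ for $x>K$. The leader's cost of $\alpha$ is $0$ for $x\le h+1$ and $L$ otherwise. The action of type $\alpha\beta$ that uses $z$ has constant net cost $3$.

*If.* For $i\in S$, the leader plays type $\alpha\beta$ with item $g_i$ with probability $q_i$. The followers occupy $G$ in the canonical state. The lone ones have type $\beta\gamma$, and the others have type $\alpha\beta$.

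A lone follower pays $2$. She cannot pay less, since each of $\alpha$, $\gamma$, and the resources of $G$ would cost her at least $1$. Any other follower pays at most $3$, would pay at least $4$ for an action containing $\gamma$, and cannot gain within $G$. So this is an NE, and the leader pays $0$.

*Only if.* Every type other than $U$ has an element outside $U$, and so costs the leader at least $L$. If $\nu_\alpha>h$, so does type $U$. Hence $\nu_\alpha\le h$, and at least $K$ followers have type $\beta\gamma$.

If $\nu_\gamma>K$, these followers would gain by replacing $\gamma$ with $\alpha$. Thus $\nu_\gamma=K$, nobody has type $\alpha\gamma$, and all the followers use $G$. The $K$ followers of type $\beta\gamma$ could also replace their resource of $G$ with $\alpha$, so they pay at most $1$ in $G$.

As $\sigma(G)\le1=\delta$, Lemma 5 shows that the leader uses a light item with probability at most $1-2\theta$. Every action without a light item costs her at least $L$. She therefore pays at least $2\theta L=2$, a contradiction.

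#### Case 2: $\mathcal Q=\{X,Y\}$, and a third member $Z\in\mathcal P$ is contained in $X\cup Y$

*Mapping.* Since $Z$ is contained in neither $X$ nor $Y$, we can choose
$$\alpha\in Z\setminus Y\subseteq X\setminus Y,\qquad \beta\in Z\setminus X\subseteq Y\setminus X.$$
Choose $\gamma\in Y\setminus X$ different from $\beta$. Let $\delta=1$, $\kappa=0$, $U=Z$, and $R_\gamma=\{\gamma_0,\gamma_1\}$.

The net cost of $\alpha$ is $2$, and that of $\gamma_1$ is $1$. That of $\gamma_0$ is $0$ for $x\le h$ and $2$ for $x>h$. The leader's cost of $\alpha$ is $0$ for $x=1$ and $L$ otherwise. The action of type $X$ has constant net cost $2$.

*If.* For $i\in S$, the leader plays type $Z$ with item $g_i$ with probability $q_i$, using $\gamma_1$ if $\gamma\in Z$. All the followers have type $Y$ and occupy $G$ in the canonical state. The lone ones use $\gamma_1$, and the others use $\gamma_0$.

Everybody pays at most $2$, so type $X$ is no better. Nobody gains within $G$. Nobody gains within $R_\gamma$ either, because $\gamma_0$ costs $0$ and has entry cost $2$. The choices in the two groups are independent, so this is an NE. The leader pays $0$.

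*Only if.* Types other than $Z$ cost the leader at least $L$, and so does $Z$ if $\nu_\alpha>0$. Hence $\nu_\alpha=0$, and all the followers have type $Y$. At most $h$ of them use $\gamma_0$, since otherwise they would prefer $\gamma_1$. So at least $K$ use $\gamma_1$. As type $X$ costs $2$, these pay at most $1$ in $G$. Lemma 5 now gives the same contradiction as in Case 1.

#### Case 3: $\mathcal Q=\{X,Y\}$, and no other member of $\mathcal P$ is contained in $X\cup Y$

*Mapping.* Choose $\alpha\in X\setminus Y$ and distinct $\beta,\gamma\in Y\setminus X$. Let $\delta=\epsilon$, $\kappa=1$, $U=X\cup Y$, and $R_\gamma=\{\gamma_0,\gamma_1\}$. The net costs are:

| $\alpha$ | $\gamma_0$ | $\gamma_1$ |
|---|---|---|
| $x+1+\delta$ | $\max\{0,\ x-h+1-\delta\}$ | $2$ |

The leader's cost of $\alpha$ is $0$ for $x=1$ and $L$ otherwise. The action of type $Y$ that uses $z$ and $\gamma_1$ has constant net cost $4$. In net terms,
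$$c^\sigma_\alpha(1)=2+\delta+\sigma(\alpha),\qquad c^\sigma_{\gamma_0}(h)=1-\delta+\sigma(\gamma_0),\qquad c^\sigma_{\gamma_0}(h+1)=2-\delta+\sigma(\gamma_0).\tag{2}$$

*If.* The leader plays type $X$ with probability $1-\delta$. For $i\in S$, she plays type $Y$ with $g_i$ and $\gamma_0$ with probability $q_i$. The followers play as in Case 2.

By (2), $\gamma_0$ costs $1$ and has entry cost $2$, so nobody gains within type $Y$. Everybody pays at most $3$, and type $X$ would cost $3$. So this is an NE, and the leader pays $\delta\kappa=\epsilon$.

*Only if.* Type $Y$ costs the leader at least $1$, and types other than $X$ and $Y$ cost her at least $L$. So those other types have total probability less than $\theta$. Moreover, type $X$ must cost her less than $1$, which means $\nu_\alpha=0$. Hence every follower has type $Y$ and pays at most
$$2+\delta+\sigma(\alpha)\le3+\delta.\tag{3}$$

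By Lemma 5, some follower $p$ uses $z$. By (3), she uses $\gamma_0$ and pays at most $1+\delta<2-\delta$ for it. So $\nu_{\gamma_0}\le h$, and at least $K$ followers use $\gamma_1$. The entry cost of $\gamma_0$ must then be at least $2$. Since $c^\sigma_{\gamma_0}(h)<2$, (2) gives
$$\nu_{\gamma_0}=h,\qquad \sigma(\gamma_0)\ge\delta.$$
Thus $p$ pays at least $3$, and (3) gives $\sigma(\alpha)\ge1-\delta$.

Let $\pi$ be the probability that the leader plays type $Y$. Since $\gamma\notin X$ and $\alpha\notin Y$, we have $\sigma(\gamma_0)\le\pi+\theta$ and $\sigma(\alpha)\le1-\pi$. Therefore
$$\delta-\theta\le\pi\le\delta.$$
Since $\beta\notin X$, it follows that $\sigma(G)\le\pi+\theta\le\delta+\theta$. By (3), the followers on $\gamma_1$ pay at most $\delta+\sigma(\alpha)\le\delta+1-\pi\le1+\theta$ in $G$.

By Lemma 5, the leader uses a light item with probability at most $\delta-2\theta$. So, with probability at least $\pi-(\delta-2\theta)\ge\theta$, she uses a resource of $G$ that costs her $L$. She pays at least $\theta L=1$, a contradiction. ∎

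### Proof of Theorem 1

Suppose that $\mathcal P$ is a product. Each block defines a symmetric SSCG on the union of its groups. An action of the $\mathcal P$-game is an independent choice in each of these games, and costs add up. So a profile is an NE exactly when its restriction to each block is an NE for the leader's marginal on that block. Any tuple of marginals is realized by the product distribution. It therefore suffices to apply (F1) to each block.

Otherwise, apply Lemma 2 with $\epsilon=2^{-m}$, where $m\ge2$ is the bit length of the instance. The game has size polynomial in $m$, so every fixed polynomial in its size is below $2^m$ for large $m$. An algorithm with a polynomial approximation factor would then return a cost below $1$ exactly on the yes-instances.

The argument does not depend on zero costs. Adding $\epsilon/|E|$ to each of the leader's resource costs makes OPT positive and leaves a gap between $2\epsilon$ and $1$. ∎

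### Proof of Corollary 1

These games are the $\mathcal P$-games for the pattern of spanning trees, or of simple $s$–$t$ paths, of $H$. A pattern with one member is a product.

If $H$ has two spanning trees, it has a cycle, which is a circuit of size at least three in its graphic matroid. In the matroid of a product, all circuits have size two, so the pattern is not a product.

A product with more than one member has two members whose symmetric difference has size two. The symmetric difference of two distinct $s$–$t$ paths is non-empty and has all degrees even. It therefore contains a cycle, and so at least three edges. Hence a path pattern with more than one member is not a product. Theorem 1 now gives all the claims. ∎

### Proof of Theorem 2

**Part 1.** Consider an OSE with strategy $\sigma$ and loads $\nu$, and let $\lambda$ be the largest cost paid by a follower. All entry costs in $A_1$ are at least $\lambda$, so (1) gives
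$$c_{i,f}(\nu_i)\le\lambda\le c_{i,f}(\nu_i+2)\qquad\text{for all }i\in A_1.\tag{4}$$
Let $D=\{i\in A_1:c_{i,f}(\nu_i+1)\le\lambda\}$.

Suppose first that $|D|\ge k$. We show that a pure commitment is optimal. Some action $b$ in the support of $\sigma$ satisfies $\sum_{i\in b}c_{i,\ell}(\nu_i+1)\le\mathrm{OPT}$. Let the leader commit to $b$. Since $|b\setminus D|\le|D\setminus b|$, we can remove one follower from each occupied resource of $b\setminus D$ and place these followers on distinct resources of $D\setminus b$.

Counting the leader, a resource $i$ used by followers now has congestion at most $\nu_i+1$ if $i\in D$, and at most $\nu_i$ otherwise. So every follower pays at most $\lambda$, and improving moves preserve this property. By (4), no improving move raises the load of a resource $i\in b$ above $\nu_i$. Improving moves therefore lead to an NE in which the leader pays at most OPT.

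Suppose now that $|D|<k$. Let $\lambda'$ be the largest value $c_{i,f}(x)$, including $0$, that does not exceed $\lambda$. For $i\in A_1\setminus D$, the load $\nu_i$ is the largest $x$ with $c_{i,f}(x)\le\lambda'$. So $\nu$ is determined by $\lambda'$, $D$, and the loads on $D$, which leaves $(nr)^{O(k)}$ candidates. For a fixed candidate with total load $n-1$, the leader's cost and the NE conditions are linear in $\sigma$.

The algorithm solves the linear program of each candidate, computes the best pure commitment by (F3), and returns the best solution found.

**Part 2.** We reduce from VERTEX COVER, which asks whether $K$ vertices cover all the edges of a graph $(V,\mathcal E)$. We may assume that $\mathcal E\neq\emptyset$ and $1\le K\le|V|$.

*Mapping.* There is a resource $y$, and a resource $r_e$ for each $e\in V\cup\mathcal E$. A vertex $v$ *hits* $e$ if $v=e$ or $v$ is an endpoint of $e$. For each $v\in V$, the leader has the action
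$$b_v=\{y\}\cup\{r_e: v\text{ does not hit }e\}.$$
There are $|\mathcal E|+K$ followers, each of whom can choose any single resource. Let $c_{y,f}(x)=1$ and $c_{r_e,f}(x)=x-1+1/K$. The leader pays $\epsilon\in(0,1)$ for $y$ if she is alone on it, and $1$ otherwise. The other resources cost her nothing.

Let $\pi_e=1-\sigma(r_e)$ be the probability that her vertex hits $e$. Then $x$ followers on $r_e$ pay $x+1/K-\pi_e$ each.

*If.* Let the leader randomize uniformly over a cover $V'$ of size $K$. Put one follower on $r_e$ for each $e\in V'\cup\mathcal E$. All the followers pay at most $1$, and all entry costs are at least $1$. This is an NE in which the leader pays $\epsilon$.

*Only if.* If the leader pays less than $1$, no follower uses $y$, and all of them pay at most $1$. So each is alone on some $r_e$ with $\pi_e\ge1/K$. At most $K$ vertices satisfy this inequality. Hence exactly $K$ vertices and all the edges satisfy it. These $K$ vertices carry all the probability, so they form a cover.

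Taking $\epsilon=2^{-|V|}$ gives NP-hardness and excludes every polynomial approximation factor unless P = NP. ∎

### Proof of Theorem 3

We reduce from EQUIPARTITION. We may assume $s_i\le B$ for all $i$, since otherwise the answer is no. Let $W=(2K-1)B$. We show that $\mathrm{OPT}\le W$ exactly when the answer is yes.

*Mapping.* Take the gadget with $\delta=1/4$, and add a resource $y$ with $c_{y,f}(x)=x-3/4$. When $y$ has no followers, its entry cost is $1/4+\sigma(y)$. The leader and the $K$ followers of class 1 can use every resource. The $h$ followers of class 2 can use only $G$.

The leader pays the constant $(2B-s_i)/q_i$ for $g_i$, and $W+1$ for $z$. She pays $0$ for $y$ if she is alone on it, and $W+1$ otherwise. Since $q_i\le1/(2K+2)$, every item costs her at least $(2K+2)B>W$.

*If.* Use the canonical state of a solution $S$, with class 1 as the lone followers, and set $\sigma(y)=3/4$. The followers of class 1 pay $1$, which is also the entry cost of $y$. So this is an NE. The leader pays $\sum_{i\in S}(2B-s_i)=W$.

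*Only if.* If the leader pays at most $W$, then $\nu_y=0$, so all the followers use $G$. Those of class 1 pay at most $1/4+\sigma(y)\le5/4$. Since $z$ and the items with two or more followers cost more than $5/4$, they are alone on $K$ items. Let $S$ index these items.

By part 1 of Lemma 5, $\sigma(g_i)\ge q_i$ for $i\in S$. So the followers of class 1 pay at least $1$, which forces $\sigma(y)\ge3/4$. Hence $q(S)\le1/4$, that is, $s(S)\le B$.

On the other hand, the leader pays at least $\sum_{i\in S}(2B-s_i)=2KB-s(S)$. As this is at most $W$, we get $s(S)\ge B$. Thus $S$ is a solution. ∎

### Proof of Lemma 3

Let
$$\mu=c_{y,f}(\nu_y+1),\qquad H=\{i\ne y: c_i^\sigma(\nu_i+1)\ge\mu\}.$$
Let $\sigma'$ agree with $\sigma$ on $H$, vanish outside $H\cup\{y\}$, and put the remaining probability on $y$. Note that $\sigma'(y)\ge\sigma(y)$. From now on, the followers' costs are $c'_i=c_i^{\sigma'}$. By (1) and the definition of $H$,
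$$c'_i(\nu_i+1)\ge\mu\qquad\text{for all }i\in H\cup\{y\}.\tag{5}$$

Call a profile *safe* if its loads are at most $\nu$ on $H\cup\{y\}$, and no follower paying more than $\mu$ has an improving move. It suffices to find a safe NE.

*The initial profile is safe.* Followers outside $H$ pay at most $\mu$. So a follower paying more than $\mu$ is on $H$, and she pays what she paid under $\sigma$. As she had no improving move under $\sigma$, all the resources available to her lie in $H\cup\{y\}$. Their entry costs have not decreased, so she still has none.

*From a safe profile that is not an NE, improving moves lead to another safe profile.* Let the loads be $\omega$, and let some follower make an improving move from $i$ to $j$. She was paying at most $\mu$, so $c'_j(\omega_j+1)<\mu$. Put $\tau=\omega+\mathbf e_j$, where $\mathbf e_j$ is the $j$-th unit vector. By (5), $\tau\le\nu$ on $H\cup\{y\}$. We maintain two invariants.

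- **(a)** The loads are $\tau-\mathbf e_v$ for some resource $v$.
- **(b)** If a follower is on a resource $g$ with $c'_g(\tau_g)>\mu$, then $c'_g(\tau_g)\le c'_{g'}(\tau_{g'}+1)$ for every $g'$ available to her.

After the first move, (a) holds with $v=i$. For (b), note that $g\ne j$, so the follower has not moved and $\tau_g=\omega_g$. The inequality then follows from the safety of the previous profile, monotonicity, and $\tau\ge\omega$.

Now suppose that a follower on $g$ pays more than $\mu$ and has an improving move. She pays at most $c'_g(\tau_g)$, so by (a) and (b) her target must be $v$. Let her move. Then (a) holds with $g$ in place of $v$. Invariant (b) still holds for her, because $c'_v(\tau_v)<c'_g(\tau_g)$, and it is unaffected for the others. Repeat until no such follower remains. By (a), the resulting profile is safe.

All the moves are improving moves in one singleton CG. By (F2), the process reaches a safe NE after $O(n^2r)$ moves in total. ∎

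### Proof of Lemma 4

The partial commitments $\sigma\le\sigma^*$ for which $a$ is an NE form a non-empty compact set. Choose one with minimum sum, and let $\lambda_t$ be the largest cost paid in class $t$. Then $\lambda$ is a threshold vector for $(\sigma,a)$.

Fix a class $t$. Let $i$ be a resource on which it pays $\lambda_t$, and let $x=\nu_i$. If $\sigma(i)=0$, then
$$\lambda_t=c_{i,f}(x).\tag{6}$$

Suppose instead that $\sigma(i)>0$. Let $t'$ maximize $\lambda_{t'}$ among the classes with access to $i$. Lowering $\sigma(i)$ preserves all the threshold conditions as long as $c_i^\sigma(x+1)\ge\lambda_{t'}$. By minimality,
$$c_{i,f}(x+1)<\lambda_{t'}=c_i^\sigma(x+1).$$
Solving for $\sigma(i)$ and substituting into $\lambda_t=c_i^\sigma(x)$ gives
$$\lambda_t=c_{i,f}(x)+\frac{\lambda_{t'}-c_{i,f}(x+1)}{c_{i,f}(x+2)-c_{i,f}(x+1)}\,\bigl(c_{i,f}(x+1)-c_{i,f}(x)\bigr),\tag{7}$$
with a positive denominator. Call $t'$ the *parent* of $t$. By (1), $\lambda_t\le c_{i,f}(x+1)<\lambda_{t'}$, so the parent relation has no cycles.

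Thus $\lambda$ is determined by choosing, for each class, a pair $(i,x)$ and at most one parent. There are at most $(Tnr)^T$ such choices. Discard those with a cycle or a zero denominator, and evaluate the others by (6) and (7). The resulting vectors have polynomial bit length and form $\Lambda$. ∎

### Proof of Theorem 4

Enumerate $\lambda\in\Lambda$, a resource $y\in A_\ell$, and a load $\bar x\in\{0,\dots,n-1\}$ for $y$. Let $d=c_{y,\ell}(\bar x+1)$.

An *option* for resource $i$ is an integer vector $(x_t)_{t\in\mathcal T}$ with $0\le x_t\le n_t$, and with $x_t=0$ whenever $i\notin A_t$. Its total $x=\sum_tx_t$ must equal $\bar x$ if $i=y$. Its *weight* is the least value $\sigma(i)\in[0,1]$, required to be $0$ if $i\notin A_\ell$, such that
$$c_i^\sigma(x)\le\lambda_t\ \text{ whenever }x_t>0,\qquad c_i^\sigma(x+1)\ge\lambda_t\ \text{ whenever }i\in A_t.$$
These are linear inequalities in one variable, and the option is discarded if they are infeasible. Its *price* is its weight times $\max\{0,c_{i,\ell}(x+1)-d\}$.

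A *selection* consists of one option per resource, placing exactly $n_t$ followers of each class $t$, with total weight at most $1$. Its *value* is $d$ plus its total price.

*Every selection yields a solution of cost at most its value.* The weights form a partial commitment $\sigma$. The options form a profile, with loads $\nu$, for which $\lambda$ is a threshold vector, so this profile is an NE. Apply Lemma 3. By the monotonicity of her costs, the leader then pays at most
$$\sum_i\sigma'(i)\,c_{i,\ell}(\nu_i+1)=d+\sum_{i\ne y}\sigma'(i)\bigl(c_{i,\ell}(\nu_i+1)-d\bigr).$$
This is at most the value, because $0\le\sigma'(i)\le\sigma(i)$ for $i\ne y$.

*Some selection has value at most OPT.* Take an OSE $(\sigma^*,a)$ with loads $\nu$. Let $y$ minimize $c_{y,\ell}(\nu_y+1)$ over the support of $\sigma^*$, let $\bar x=\nu_y$, and take $\lambda$ from Lemma 4. The option that $a$ induces on each resource $i$ has weight at most $\sigma^*(i)$. These options form a selection $\Sigma$ of value at most
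$$d+\sum_i\sigma^*(i)\bigl(c_{i,\ell}(\nu_i+1)-d\bigr)=\mathrm{OPT}.$$

*Rounding.* There are at most $rn^T$ options, so we can also enumerate the largest price $\rho$ occurring in $\Sigma$. Since $d$ and all the prices are non-negative, $\rho\le\mathrm{OPT}$. Delete the options with price above $\rho$. If $\rho>0$, round each remaining price down to a multiple of $\epsilon\rho/r$. The total rounded price then takes at most $1+r^2/\epsilon$ values.

Process the resources in order by dynamic programming. For each prefix of the resources, each vector of numbers of followers placed per class, and each total rounded price, store the least total weight. An entry is obtained from those of the previous prefix by trying all the options of the last resource. The stored weights are exact sums of at most $r$ rationals of polynomial bit length.

The table gives a selection of minimum rounded price. Its true price exceeds that of $\Sigma$ by at most $\epsilon\rho$, so its value is at most $(1+\epsilon)\mathrm{OPT}$. The algorithm takes the selection of least value found over the whole enumeration and converts it by Lemma 3. For fixed $T$, all the steps take time polynomial in the input size and $1/\epsilon$. ∎
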